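# Provable Robustness to Arbitrary Unknown Symmetries via Noisy Invariant Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs are known to protect against unseen spurious shifts when the spurious features form a linear subspace. We let spurious variation be generated by *any* closed subgroup of $O(d)$ acting on normalized features. The learner knows neither the group, nor its type, nor the transformation inside any pair. We prove that $\tilde O(d^5)$ diverse pairs with inverse-polynomial noise approximately determine *every* orbit of the group, even when the pairs start from one tiny patch. Consequently, any class of Lipschitz predictors can be made robust to worst-case spurious shifts, with a number of pairs that does not depend on the class. The main tool is a rigidity theorem: two compact groups whose orbits nearly agree on average have orbits that nearly agree everywhere, with polynomial loss. We also show that averaging out pair noise can require exponentially many pairs, and that no polynomial-time learner exists under the Learning With Errors assumption.

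## 1 Introduction

An invariant pair consists of two inputs that share their core content and differ in spurious attributes. Bai et al. [2026a] showed that noisy pairs give provable out-of-distribution robustness. Their method, GRIT, estimates a spurious subspace from pair differences and fits a linear probe orthogonal to it.

That analysis needs spurious changes to move all inputs along the same few directions. Rotations, cyclic shifts and permutations move each input in a direction that depends on its content. Their pair differences can span the whole space, so that no invariant linear probe survives. Bai et al. propose a kernel variant for non-linear problems, but give no guarantee for it. Other theories assume a known group [Shao et al., 2022] or infinitely many pairs [von Kügelgen et al., 2021]. (Section A discusses further related work.)

We therefore ask: **Can polynomially many noisy pairs give robustness to worst-case spurious shifts when the symmetry behind the shifts is completely unknown?**

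There are two obstacles. The subgroups of $O(d)$ come in infinitely many types, with invariants of unbounded degree. Moreover, a worst-case shift can use an exponentially small part of an orbit, which no pair will visit. We make three contributions:

- We prove a local-to-global rigidity theorem for the orbits of arbitrary compact linear groups (Theorem 1).
- We answer the question positively, with a pair count that is polynomial in $d$ and polylogarithmic in the accuracy (Theorem 2).
- We prove that a noise floor and inverse-polynomial noise tolerance are unavoidable, as is, conditionally, super-polynomial running time (Theorem 3).

## 2 Problem Setup

Features $z=\phi(x)$ come from a frozen encoder and lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$. Every group below is a closed subgroup of $O(d)$, and $h\sim H$ denotes a Haar-random element of $H$. The letters $c,C$ denote positive absolute constants. The *orbit distance* of $H$ is the pseudometric
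$$D_H(z,z')=\min_{h\in H}\|hz-z'\|.$$

**Geometric Structure and Distribution Shifts.** The core content of a feature is its orbit, and its position within the orbit is spurious.

**Assumption 1** (Unknown Spurious Symmetry). *There is an unknown group $G$ such that $z$ and $z'$ have the same core content exactly when $z'\in Gz$.*

**Assumption 2** (Spurious Shift). *The orbit and label $(Gz,y)$ have the same joint law under $\mathbb P_{\rm train}$ and $\mathbb P_{\rm test}$.*

The test distribution may therefore move each example anywhere in its orbit, using the label to decide where.

**Observation Model: Noisy Invariant Pairs.** The pairs are unlabeled and need not come from the training distribution.

**Assumption 3** (Noisy Invariant Pairs). *We observe $k$ i.i.d. copies of $(\tilde z,\tilde z')=(z+\xi,\ z'+\xi')$, where $z\in\mathbb S$ and $z'\in Gz$. For known bounds $\kappa,\Lambda\ge1$:*

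1. *Base Diversity: The law $P$ of $z$ has a density on $\mathbb S$ whose logarithm is $\kappa$-Lipschitz.*
2. *Edit Diversity: Every continuous pseudometric $D$ on $\mathbb S$ satisfies $\mathbb E_{z\sim P,\,g\sim G}D(z,gz)\le\Lambda\,\mathbb E D(z,z')$.*
3. *Measurement Noise: $\mathbb E(\|\xi\|+\|\xi'\|)\le\sigma$. The noise may be biased and may depend on the pair.*

Condition 1 holds for any distribution, even a point mass, after a slight blur. Condition 2 holds with $\Lambda=1$ for Haar-random edits. Remark 1 gives details and further examples.

**Connection to Linear Subspaces.** Let $O(\mathcal S)$ act orthogonally on a subspace $\mathcal S$ and fix $\mathcal S^\perp$. Two unit vectors differ by an element of $\mathcal S$ exactly when they share an $O(\mathcal S)$-orbit. For normalized features, the shift model of Bai et al. [2026a] is thus the case $G=O(\mathcal S_{\rm sp})$. More generally, any edit that preserves inner products between embeddings acts on them by an orthogonal matrix.

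## 3 Minimal Orbit Matching (MOM)

The group $O(d)$ matches every clean pair and erases all content, so matching alone is not enough. Among the groups that match the pairs, MOM selects one whose orbits nearly lie inside those of all the others.

For a target accuracy $\epsilon\in(0,1]$, and with $c_0$ the constant of Theorem 1, set
$$\eta=\frac{10^{-5}\epsilon^2}{\kappa d},\qquad \bar D_H=\min\{1,D_H/\eta\},\qquad L=\log\frac{2\Lambda\kappa d}{\epsilon},\qquad \beta=\frac{c_0}{100\Lambda d^2L}.\tag{1}$$
Let $\mathcal N$ be the finite family of groups that Lemma 2 provides at resolution $\omega=\beta\eta$. For $K,H\in\mathcal N$, compute
$$\hat a(H)=\frac1k\sum_{i=1}^k\bar D_H(\tilde z_i,\tilde z_i'),\qquad \hat b(K,H)=\frac1k\sum_{i=1}^k\mathbb E_{\gamma\sim K}\bar D_H(\tilde z_i,\gamma\tilde z_i).$$
The first statistic measures how badly $H$ matches the pairs. The second measures how much the orbits of $K$ leave those of $H$. MOM takes
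$$\mathcal V=\{H\in\mathcal N:\hat a(H)\le7\beta\},\qquad \hat G\in\arg\min_{K\in\mathcal V}\ \max_{H\in\mathcal V}\hat b(K,H).\tag{2}$$

Now let $\mathcal F$ be any class of 1-Lipschitz functions on $\mathbb S$, and let the loss $\ell$ be 1-Lipschitz in the prediction. MOM outputs a solution $\hat f$ of
$$\min_{f\in\mathcal F}\hat R_{\rm train}(f)\quad\text{s.t.}\quad |f(hz)-f(z)|\le\epsilon\ \text{ for all }h\in\hat G,\ z\in\mathbb S,\tag{3}$$
where $\hat R_{\rm train}$ is the empirical risk on labeled data. Remark 2 explains why a constraint on the observed pairs alone would not suffice.

## 4 Theoretical Guarantees for Non-linear Robust Learning

The analysis has three steps. We reduce robustness to uniform recovery of $D_G$, show that average-case recovery implies uniform recovery, and then bound the number of pairs.

**Error Decomposition.** Let $R^\star$ be the infimum of the population risk $R_{\rm train}$ over the $G$-invariant members of $\mathcal F$. Let $\mathrm{gen}=\sup_{f\in\mathcal F}|\hat R_{\rm train}(f)-R_{\rm train}(f)|$ be the ordinary in-distribution generalization gap.

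**Lemma 1** (Test-Domain Error Decomposition). *Under Assumptions 1 and 2, if $|D_{\hat G}-D_G|\le\epsilon$ on $\mathbb S\times\mathbb S$, then*
$$R_{\rm test}(\hat f)\le R^\star+\underbrace{2\,\mathrm{gen}}_{\text{labeled data}}+\underbrace{2\epsilon}_{\text{orbit misalignment}}.\tag{4}$$

**Local-to-Global Rigidity.** Pairs only let us control averages, such as
$$b(K,H)=\mathbb E_{z\sim P,\,\gamma\sim K}\bar D_H(z,\gamma z).$$
The next theorem turns such averages into the supremum that Lemma 1 requires.

**Theorem 1** (Orbit Rigidity). *There is an absolute constant $c_0>0$ with the following property. Let $P$ have a density whose logarithm is $\kappa$-Lipschitz, and let $\eta$ be as in (1). If two closed subgroups $G,H\le O(d)$ satisfy*
$$\max\{b(G,H),\,b(H,G)\}\le\frac{c_0}{d^2\log(2\kappa d/\epsilon)},$$
*then $|D_G(u,u')-D_H(u,u')|\le\epsilon$ for all $u,u'\in\mathbb S$.*

The proof uses no classification of groups. Convexity carries agreement from typical orbits to *most* points of *every* orbit. A Gibbs measure on $O(d)$, which stands in for the Haar measure of a group containing both $G$ and $H$, then removes the exceptional points.

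**Finite-Sample Analysis.** At a fixed resolution, the orbits of any group can be described with polynomially many bits.

**Lemma 2** (Covering All Symmetries). *For $\omega\in(0,1)$ there is a family $\mathcal N$ of groups with $\log|\mathcal N|\le Cd^3\log^2(2d/\omega)$ and the following property. For every group $G$, some $G'\in\mathcal N$ satisfies $|D_G-D_{G'}|\le\omega$ on $\mathbb S\times\mathbb S$ and*
$$|\mathbb E_{g\sim G}f(gz)-\mathbb E_{g\sim G'}f(gz)|\le\omega\quad\text{for all }z\in\mathbb S\text{ and all 1-Lipschitz }f.$$

**Theorem 2** (Finite-Sample Robustness for Every Symmetry). *Suppose Assumptions 1 and 3 hold, let $\zeta\in(0,1)$, and let*
$$k\ge C\Lambda d^2L\big(d^3L^2+\log(1/\zeta)\big),\qquad \sigma\le\frac{c\,\epsilon^2}{\Lambda\kappa d^3L}.$$
*With probability at least $1-\zeta$ over the pairs,*
$$\sup_{u,u'\in\mathbb S}|D_{\hat G}(u,u')-D_G(u,u')|\le\epsilon.$$
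*On this event, (4) holds simultaneously for all 1-Lipschitz classes and losses, and for all training and test distributions satisfying Assumption 2.*

The bound has three consequences. First, the pair count does not involve the predictor class, so one collection of pairs serves linear probes, kernel machines and Lipschitz deep networks. Second, it grows only polylogarithmically in $\kappa$, so a patch of inverse-polynomial radius needs almost no more pairs than the whole sphere. Third, once $k=\tilde O(\Lambda d^5)$, the accuracy is limited only by the noise, at $\tilde O(\sqrt{\Lambda\kappa d^3\sigma})$.

## 5 Limits of Noisy Pairs

In the subspace model, Gaussian pair noise of any size averages out at rate $1/\sqrt k$, and an eigendecomposition suffices. Both properties fail for general symmetries.

For the lower bounds, take $P$ uniform and edits Haar-random, so that $\kappa=\Lambda=1$. Use the absolute loss, and let $\mathcal F$ consist of all 1-Lipschitz functions. The learner receives the pairs and $\mathbb P_{\rm train}$ itself, and may output any function. It *achieves excess $\Delta$* if, on every instance, $R_{\rm test}(\hat f)<R^\star+\Delta$ with probability at least $2/3$.

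**Theorem 3** (Statistical and Computational Limits).

*(a) Let $\xi=0$ and $\xi'\sim N(0,\sigma^2I/d)$ independently of the pair, with known $\sigma\in(0,1]$. If $1\le k<e^{\sigma d/96}/12$, no learner achieves excess $c\sqrt{\sigma/\log(e/\sigma)}$.*

*(b) Under the general noise of Assumption 3 with $\sigma=\pi/\sqrt d$, no learner achieves excess $1/2$, for any $k$.*

*(c) Assume decisional Learning With Errors (LWE), as stated in Section C.1. For every constant $p>0$, no polynomial-time learner achieves excess $1/4$ at noise level $\sigma=d^{-p}$.*

Part (a) exhibits a square-root noise floor that persists for exponentially many pairs. Part (b) shows that the noise tolerance in Theorem 2 must decay polynomially in $d$. Part (c) shows that the problem is computationally hard even where Theorem 2 makes it statistically easy.

## 6 Extensions

**Extension 1: Exact Invariance from Clean Local Pairs.** For a connected group and no noise, both the patch and the edits may be arbitrarily small. The number of pairs needed to pin down the orbits is then $\Theta(d^2)$.

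**Theorem 4** (Clean Pairs). *Let $G$ be connected and $z_i'=g_iz_i$, where the $(z_i,g_i)$ are i.i.d. with any density on $\mathbb S\times G$. If $k\ge\binom d2+2$, then almost surely*
$$D_G=\max\{D_H:\ z_i'\in Hz_i\text{ for all }i\}.$$
*If $d\ge4$ and $k<\lfloor d^2/4\rfloor$, there is a connected $G$ for which, almost surely, infinitely many conjugates with different orbits match all the pairs.*

**Extension 2: Certifying Arbitrary Models.** On the event of Theorem 2, the orbits $Gz$ and $\hat Gz$ are within Hausdorff distance $\epsilon$ for every $z$. For every 1-Lipschitz $f$ and every example $(z,y)$, it follows that
$$\Big|\max_{g\in G}\ell(f(gz),y)-\max_{h\in\hat G}\ell(f(hz),y)\Big|\le\epsilon.$$
The same pairs therefore certify the worst-case risk of models that are not invariant, including on core content absent from training.

## References

R. Bai, Y. Ji, M. Kim, E. Currie, Z. Zhou, and D. I. Inouye. Provable robustness to spurious correlations via invariant data for robust finetuning, 2026a.

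R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. *arXiv:2505.24843*, 2026b.

R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 2006.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 1993.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. *arXiv preprint*, 2022.

J. Cahill, D. G. Mixon, and H. Parshall. Lie PCA: Density estimation for symmetric manifolds. *Applied and Computational Harmonic Analysis*, 2023.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Boundary measures for geometric inference. *Foundations of Computational Mathematics*, 2010.

T. Cohen and M. Welling. Learning the irreducible representations of commutative Lie groups. In *ICML*, 2014.

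H. Ennes and R. Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. *arXiv preprint*, 2023.

P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 1965.

D. Mahajan, S. Tople, and A. Sharma. Domain generalization using causal matching. In *ICML*, 2021.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

D. G. Mixon and B. Vose. Recovering a group from few orbits. *arXiv preprint*, 2024.

A. L. Onishchik and E. B. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

R. S. Palais. The classification of $G$-spaces. *Memoirs of the AMS*, 1960.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. In *NeurIPS*, 2022.

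J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve, and F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. In *NeurIPS*, 2021.

Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? *arXiv:2606.12930*, 2026.

## A Expanded Related Works

**Robustness from paired data:** MatchDG [Mahajan et al., 2021] aligns the representations of matched inputs. The closest guarantees to ours are those of Bai et al. [2026a,b]. The later version sharpens the bound and analyzes consistency penalties, but retains a spurious subspace and linear probes. Von Kügelgen et al. [2021] identify content under non-linear mixing from the population law of the pairs. Zhou et al. [2026] give conditional computational hardness for a different problem, subspace recovery from multiple environments.

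**Symmetry discovery:** Cohen and Welling [2014] learn commutative groups from pairs. Cahill et al. [2023] estimate a Lie algebra from points on a manifold. Ennes and Tinarrage [2023] recover a representation of a specified Lie group from a sampled orbit, and Mixon and Vose [2024] recover a finite group from complete generic orbits. We know of no earlier polynomial sample bound that holds uniformly over all closed subgroups of $O(d)$ and controls all orbits.

**Techniques we borrow:** The support function in Lemma 3 is the max filter of Cahill et al. [2022]. The principle that nearby convex functions have nearby gradients on average appears in Chazal et al. [2010]. Equation (5) is self-correction in the style of Blum et al. [1993]. Our Gibbs measure is an instance of the exponential mechanism [McSherry and Talwar, 2007], and Lemma 2 uses the random subproducts of Erdős and Rényi [1965]. Theorem 3(a) adapts coset coding [Ozarow and Wyner, 1984], and the dimension count in Theorem 4 follows Balan et al. [2006].

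## B Remarks

**Remark 1** (Scope of the Diversity Conditions). Base diversity holds for every mixture of von Mises–Fisher densities $\propto e^{\kappa\langle z,m\rangle}$ with $m\in\mathbb S$. Such a mixture is an arbitrary distribution blurred at scale about $\sqrt{d/\kappa}$.

Edit diversity holds with $\Lambda=1/\alpha$ if, given $z$, the edit is Haar-random with probability at least $\alpha$. It also allows small edits. Suppose that $P$ is $G$-invariant and that edits are drawn independently of $z$. If a product of $T$ independent edits has law at least $\alpha$ times Haar measure, the triangle inequality gives $\Lambda=T/\alpha$.

**Remark 2** (Agreement on Pairs Is Not a Certificate). Let $G$ be the stabilizer of $e_1$, with uniform base points and Haar edits. The single neuron $(z_2-\frac12)_+$ vanishes at a uniform point except with probability at most $e^{-d/8}$. Adding it to an invariant predictor therefore goes unnoticed on exponentially many clean pairs. Yet the admissible shift $z\mapsto(z_1,\sqrt{1-z_1^2},0,\dots,0)$ changes typical predictions by nearly $1/2$.

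**Limitations.** We do not claim that the exponents of $d$ in Theorem 2 are optimal. When the subspace model is known to hold, GRIT needs fewer pairs, tolerates more noise and is efficient. Our groups act linearly on the features, although their orbits and invariants are non-linear. Small edits taken from a small patch are covered only in the noiseless, connected setting of Theorem 4.

## C Proofs

### C.1 Previous Results

Matrix norms are operator norms. We use the following standard facts.

**(F1) Nets.** A subset of the unit ball of an $m$-dimensional normed space contains an $s$-net of size at most $(1+2/s)^m$. Hence, for $s\le1$, the set $\{\gamma\in O(d):\|\gamma-I\|\le s\}$ has Haar measure at least $(s/3)^{d^2}$.

**(F2) Chernoff bounds.** Let $\hat m$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $m$. Each of the inequalities $\hat m\le2m+\beta$ and $m\le2\hat m+2\beta$ fails with probability at most $e^{-k\beta}$.

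**(F3) Compact groups** (used only for Theorem 4). A compact Lie group has countably many conjugacy classes of closed subgroups [Palais, 1960]. A closed subgroup of $O(d)$ is real algebraic, and its invariant polynomials separate its orbits [Onishchik and Vinberg, 1990].

Theorem 3(c) uses the following form of the **LWE assumption** [Regev, 2009]. Let $m=n^2$, and let $q\ge n^2$ be a prime bounded by a polynomial in $n$. There is an efficiently samplable law $\chi$ on the integers in $[-n,n]$ such that $(A,As+e)$ is computationally indistinguishable from uniform. Here $A\in\mathbb Z_q^{m\times n}$ and $s\in\mathbb Z_q^n$ are uniform, and $e\sim\chi^m$.

### C.2 Proof of Lemma 1

If $f\in\mathcal F$ is $G$-invariant and $h\in\hat G$, then $|f(hz)-f(z)|\le D_G(z,hz)\le\epsilon$. Every such $f$ is therefore feasible in (3), which gives $R_{\rm train}(\hat f)\le R^\star+2\,\mathrm{gen}$.

For $g\in G$, feasibility of $\hat f$ gives $|\hat f(gz)-\hat f(z)|\le\epsilon+D_{\hat G}(z,gz)\le2\epsilon$. So $\max_{g\in G}\ell(\hat f(gz),y)$ lies between the loss at $(z,y)$ and that loss plus $2\epsilon$. This maximum depends only on $(Gz,y)$, so its training and test means coincide. Hence $R_{\rm test}(\hat f)\le R_{\rm train}(\hat f)+2\epsilon$. □

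### C.3 Proof of Theorem 1

Densities are taken with respect to the uniform probability measure on $\mathbb S$. Call a positive function *regular* if its logarithm is $\kappa$-Lipschitz. Regularity is preserved by orthogonal maps, mixtures, pointwise minima and normalization.

#### C.3.1 From Typical Orbits to Most of Every Orbit

**Lemma 3** (Nearest-Point Transfer). *Let $Q$ be an $H$-invariant law on $\mathbb S$ with regular density $q$, and put $J(\gamma)=\mathbb E_{z\sim Q}\bar D_H(z,\gamma z)$. For all $\gamma\in O(d)$ and $u\in\mathbb S$,*
$$\Pr_{h\sim H}\big[D_H(u,\gamma hu)>\epsilon/2\big]\le30J(\gamma)+\tfrac18.$$

*Proof.* Let $F(z)=\max_{h\in H}\langle z,hu\rangle$. This function is convex, homogeneous, 1-Lipschitz and $H$-invariant. It is differentiable almost everywhere, so for almost every $z\in\mathbb S$ the maximum is attained at a unique point $\pi(z)\in Hu$.

We have $\pi(hz)=h\pi(z)$. Thus, for $z\sim Q$, the point $\pi(z)$ has the law of $hu$ with $h\sim H$. Put $F'(z)=F(\gamma z)$, whose maximizing point is $\pi'(z)=\gamma^{-1}\pi(\gamma z)$, and let $w=\pi(z)-\pi'(z)$. Since $\pi(\gamma z)\in Hu$,
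$$D_H(u,\gamma\pi(z))\le\|w\|.$$
It suffices to bound $\Pr[\|w\|>\epsilon/2]$.

**A small random step.** Let $s=16\sqrt d\,\eta/\epsilon$, so that $s\le\kappa s\le1$. Given $z$, draw a uniform unit vector $v\perp z$ and set $z_s=z\cos s+v\sin s$. Then $\|z_s-z\|\le s$. For uniform $z$, the pair $(z,z_s)$ is exchangeable. For $z\sim Q$, the density of $z_s$ is therefore at most $e^{\kappa s}q\le eq$.

Exchangeability also gives
$$\begin{aligned}\mathbb E_Q[F(z_s)-F(z)]&=\tfrac12\mathbb E_{\rm unif}\big[(F(z_s)-F(z))(q(z)-q(z_s))\big]\\&\le s\,\mathbb E_{\rm unif}\big(q(z)-q(z_s)\big)_+\le\kappa s^2.\end{aligned}$$
Define $B=F(z_s)-\langle\pi(z),z_s\rangle\ge0$. Since $\mathbb E[z_s\mid z]=z\cos s$ and $|F|\le1$,
$$\mathbb EB\le\kappa s^2+(1-\cos s)\le2\kappa s^2.$$
The same argument bounds the mean of $B'=F'(z_s)-\langle\pi'(z),z_s\rangle\ge0$. Subtracting the two definitions, and using that $F$ is invariant and 1-Lipschitz,
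$$|\langle w,z_s\rangle|\le D_H(z_s,\gamma z_s)+B+B'.$$
Markov's inequality now yields
$$\Pr\big[|\langle w,z_s\rangle|>2\eta\big]\le eJ(\gamma)+4\kappa s^2/\eta=eJ(\gamma)+0.01024.$$

**Anti-concentration.** Fix $z$, and let $w_\perp$ be the component of $w$ orthogonal to $z$. The variable $\langle w_\perp,v\rangle$ has second moment $\|w_\perp\|^2/(d-1)$, and its fourth moment is at most three times the square of this. By Paley–Zygmund, $|\langle w_\perp,v\rangle|\ge\|w_\perp\|/(2\sqrt d)$ with probability at least $3/16$.

By symmetry of $v$, with probability at least $3/32$ this holds together with $\langle w_\perp,v\rangle\langle w,z\rangle\ge0$. In that case
$$|\langle w,z_s\rangle|\ge|\langle w,z\rangle|\cos s+\frac{\|w_\perp\|\sin s}{2\sqrt d}\ge\frac{s\|w\|}{4\sqrt d}.$$
The last quantity exceeds $2\eta$ when $\|w\|>\epsilon/2$. Therefore
$$\Pr[\|w\|>\epsilon/2]\le\tfrac{32}{3}\big(eJ(\gamma)+0.01024\big)\le30J(\gamma)+\tfrac18.\qquad\square$$

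#### C.3.2 A Base Measure Shared by Both Groups

Write $\delta=c_0/(d^2\log(2\kappa d/\epsilon))$, with $c_0$ small enough that $\delta\le1/60$. For $z\sim P$, $g\sim G$ and $h\sim H$, let $p_G$ and $p_H$ be the densities of $gz$ and $hz$. They are regular and invariant under their respective groups. In particular,
$$p_H(z')\ge e^{-\kappa D_H(z,z')}p_H(z),$$
and likewise for $G$.

For every *fixed* $g_0\in G$, both $g$ and $g_0g$ are Haar-random. The triangle inequality gives
$$\int\bar D_H(z,g_0z)\,p_G(z)\,dz=\mathbb E\bar D_H(gz,g_0gz)\le2b(G,H)\le2\delta.\tag{5}$$
The same holds with $G$ and $H$ exchanged.

Put $q_0=\min\{p_G,p_H\}$ and $E=\{p_G\le p_H\}$. If $z\in E$ and $\bar D_H(z,gz)<1$, then $p_H(gz)\ge p_G(z)/e$, because $\kappa\eta\le1$. Hence
$$\int q_0=\mathbb E\min\Big\{1,\frac{p_H(gz)}{p_G(z)}\Big\}\ge\frac{P(E)-\delta}{e}.$$
Symmetrically, $\int q_0\ge(P(E^c)-\delta)/e$. One of $E$ and $E^c$ has probability at least $1/2$, so $\int q_0\ge1/6$.

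Let $Q_0$ be the law with density proportional to $q_0$. By (5), $\mathbb E_{Q_0}\bar D_H(z,g_0z)\le12\delta$. Since $p_G$ is $G$-invariant, we also have $q_0(g_0z)\ge e^{-\kappa D_H(z,g_0z)}q_0(z)$, and so
$$\big(q_0(z)-q_0(g_0z)\big)_+\le q_0(z)\,\bar D_H(z,g_0z).$$
Thus each element of $G$ moves $Q_0$ by at most $12\delta$ in total variation. By symmetry, so does each element of $H$.

Let $Q$ be the average of $Q_0$ over $H$. It is $H$-invariant, has a regular density, and is within $12\delta$ of $Q_0$ in total variation. For all $g_0\in G$, it follows that
$$\mathrm{TV}(Q,g_0Q)\le36\delta,\qquad \mathbb E_Q\bar D_H(z,g_0z)\le24\delta.$$

Define $J$ from this $Q$ as in Lemma 3, and set $t=60\delta\le1$. For all $\gamma\in O(d)$, $g\in G$ and $h\in H$,
$$J(\gamma h)=J(\gamma),\qquad |J(\gamma g)-J(\gamma)|\le t,\qquad J(\gamma)\le\|\gamma-I\|/\eta.\tag{6}$$
The first and third statements follow directly from the definitions. For the second, replacing $\bar D_H(z,\gamma gz)$ by $\bar D_H(gz,\gamma gz)$ changes the mean by at most $24\delta$. Replacing the law of $gz$ by $Q$ changes it by at most a further $36\delta$.

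#### C.3.3 From Most Points to All Points

Let $\nu$ be the law on $O(d)$ with density $e^{-J(\gamma)/t}/Z$ relative to Haar measure. By (6) and (F1), $Z\ge e^{-1}(t\eta/3)^{d^2}$. The relative entropy of $\nu$ with respect to Haar measure equals $-\mathbb E_\nu J/t-\log Z$ and is nonnegative. Therefore
$$\mathbb E_\nu J\le t\log\frac1Z\le t\Big(1+d^2\log\frac3{t\eta}\Big)\le Cc_0\log\frac e{c_0}.$$
Fix $c_0$ so that the right side is at most $1/240$.

By (6), $\nu$ is invariant under right multiplication by $H$. Averaging Lemma 3 over $\gamma\sim\nu$ gives
$$\nu\{\gamma:D_H(u,\gamma u)>\epsilon/2\}\le\tfrac14\qquad\text{for every }u\in\mathbb S.\tag{7}$$

Now fix any $u\in\mathbb S$ and $g\in G$. Applying (7) at the point $gu$ gives
$$\nu\{\gamma:D_H(gu,\gamma gu)>\epsilon/2\}\le\tfrac14.$$
By (6), right multiplication by $g$ changes the density of $\nu$ by a factor of at most $e$. Applying (7) at $u$ therefore gives
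$$\nu\{\gamma:D_H(u,\gamma gu)>\epsilon/2\}\le\tfrac e4.$$
Since $(1+e)/4<1$, some $\gamma$ lies outside both sets. The triangle inequality yields $D_H(u,gu)\le\epsilon$.

It follows that $D_H(u,u')\le\epsilon+\|gu-u'\|$ for every $g\in G$, so $D_H\le D_G+\epsilon$. The hypothesis is symmetric in $G$ and $H$, which gives the reverse inequality. □

### C.4 Proof of Lemma 2

Put $s=\omega/11$. By (F1), partition $\mathbb S$ into $N\le(5/s)^d$ measurable cells $C_j$ of diameter at most $s$, and choose $x_j\in C_j$. Let $T$ be the least integer with $2^T>N^6/s^2$, so that $T\le Cd\log(2/\omega)$.

**Few generators describe all orbits.** Fix $G$ and draw $g_0,\dots,g_T\sim G$ independently. For $\alpha\in\{0,1\}^T$, let $\gamma_\alpha=g_0g_1^{\alpha_1}\cdots g_T^{\alpha_T}$.

These elements are Haar-random and pairwise independent. Indeed, for $\alpha\ne\alpha'$, some generator occurs exactly once in the word $\gamma_\alpha^{-1}\gamma_{\alpha'}$, so this word is Haar-random. The word does not involve $g_0$, whereas $\gamma_\alpha$ is Haar-random given $g_1,\dots,g_T$.

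Let $p_{ij}=\Pr_{g\sim G}[gx_i\in C_j]$, and let $\hat p_{ij}$ be the fraction of $\alpha$ with $\gamma_\alpha x_i\in C_j$. Each $\hat p_{ij}$ has mean $p_{ij}$ and variance at most $2^{-T}/4$. By Chebyshev's inequality and a union bound, some choice of generators satisfies
$$|\hat p_{ij}-p_{ij}|\le s/(2N^2)\quad\text{for all }i,j.$$
Fix such a choice. It has two properties at every $z\in\mathbb S$, say $z\in C_i$.

1. *For every 1-Lipschitz $f$, the average of $f(\gamma_\alpha z)$ is within $5s$ of $\mathbb Ef(gz)$.* Replacing $z$ by $x_i$ in both averages costs $2s$. Replacing the images by their cell representatives costs another $2s$. After centering $f$ so that $|f|\le1$, the remaining difference is at most $\sum_j|\hat p_{ij}-p_{ij}|\le s$.

2. *Every point $gz$ is within $4s$ of some $\gamma_\alpha z$.* Some cell has $p_{ij}\ge1/N$, so some closed $s$-ball centered on $Gx_i$ has orbit measure at least $1/N$. By invariance, so does the ball around $gx_i$. Some cell meeting this ball then has $p_{ij}\ge1/N^2$, and hence $\hat p_{ij}>0$. Thus $\|gx_i-\gamma_\alpha x_i\|\le2s$ for some $\alpha$, and returning to $z$ costs $2s$.

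**Counting.** Round each generator to a fixed net of $O(d)$ of resolution $s/(2T+2)$. If two groups have the same rounded tuple, their corresponding subproducts differ by at most $s$. Their orbits are then within Hausdorff distance $5s$, and their orbit averages are within $11s=\omega$.

Let $\mathcal N$ contain one group for each rounded tuple that occurs. By (F1),
$$\log|\mathcal N|\le(T+1)d^2\log\frac{6(T+1)}s\le Cd^3\log^2(2d/\omega).\qquad\square$$

### C.5 Proof of Theorem 2

Choose $c$ so that $\sigma\le\beta\eta$. By Lemma 2, we can choose $C$ so that $k\beta\ge\log(4|\mathcal N|^2/\zeta)$.

**Concentration.** Let $a(H)=\mathbb E\bar D_H(z,z')$. The statistics $\hat a(H)$ and $\hat b(K,H)$ have clean population counterparts $a(H)$ and $b(K,H)$. Since $\bar D_H$ is $1/\eta$-Lipschitz in each argument, the mean of each statistic differs from its counterpart by at most $2\sigma/\eta\le2\beta$.

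By (F2) and a union bound, with probability at least $1-\zeta$ every statistic $\hat m$ and its counterpart $m$ satisfy
$$\hat m\le2m+5\beta,\qquad m\le2\hat m+4\beta.\tag{8}$$
We work on this event. Let $G'\in\mathcal N$ approximate $G$ as in Lemma 2. Then $a(G')\le\omega/\eta=\beta$, so $G'\in\mathcal V$.

**Matching groups are large enough.** For $H\in\mathcal V$, (8) gives $a(H)\le18\beta$. Edit diversity, applied to the pseudometric $\bar D_H$, gives
$$b(G,H)\le18\Lambda\beta.\tag{9}$$
In particular, this holds for $H=\hat G$.

**The selected group is small enough.** By Lemma 2 and (9), $b(G',H)\le19\Lambda\beta$ for every $H\in\mathcal V$. By (8), $\hat b(G',H)\le43\Lambda\beta$.

The optimal value in (2) is therefore at most $43\Lambda\beta$. Since $G'\in\mathcal V$, this implies $\hat b(\hat G,G')\le43\Lambda\beta$. Using (8) and Lemma 2 once more,
$$b(\hat G,G)\le b(\hat G,G')+\beta\le91\Lambda\beta.$$

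Both $b(G,\hat G)$ and $b(\hat G,G)$ are at most $100\Lambda\beta=c_0/(d^2L)$. Theorem 1 gives the uniform bound, and Lemma 1 gives (4). □

### C.6 Proof of Theorem 3

**Reduction to testing.** Suppose $G\le\Gamma$, and let $u\in\mathbb S$ and $u'\in\Gamma u$ satisfy $D_G(u,u')\ge\Delta$. Let $\mathbb P_{\rm train}$ be uniform on $\{(u,0),(u',\Delta)\}$.

- If the true group is $G$, take the test law equal to the training law. The invariant predictor $\min\{\Delta,D_G(u,\cdot)\}$ shows that $R^\star=0$.
- If the true group is $\Gamma$, let the test law exchange $u$ and $u'$, and call its risk $R_{\rm swap}$. Constant predictors show that $R^\star\le\Delta/2$.

Every function satisfies $R_{\rm train}(f)+R_{\rm swap}(f)\ge\Delta$. For a learner achieving excess $\Delta/4$, the event $R_{\rm train}(\hat f)<\Delta/4$ thus has probability at least $2/3$ under $G$ and at most $1/3$ under $\Gamma$. The learner distinguishes the two laws of the pairs with advantage at least $1/3$.

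**Part (a).** Let $\Gamma\cong\mathbb F_2^d$ be the group of diagonal sign matrices. Let $G=\ker M$, where $M\in\mathbb F_2^{m\times d}$ and $m=\lceil\sigma d/48\rceil$.

Given $z$ and the edit, coordinate $j$ of $\tilde z'$ has law $N(\pm z_j,\sigma^2/d)$. If $|z_j|\le\sigma/\sqrt d$, these two laws have a common part of mass at least $1/4$. Form a set $E$ by including each such coordinate independently with probability $1/4$. The observation can then be simulated from $z$, $E$ and the signs of the edit outside $E$.

To bound $|E|$, write $z=w/\|w\|$ with $w$ standard Gaussian. We have $\Pr[\|w\|<\sqrt d/2]\le e^{-d/8}$ and $\Pr[|w_j|\le\sigma/2]\ge\sigma/3$. A binomial tail bound gives
$$\Pr[|E|<\sigma d/24]\le e^{-d/8}+e^{-\sigma d/96}.$$

For uniform $M$, the columns in $E$ fail to have rank $m$ with probability at most $2^{m-|E|}$. By averaging, for some fixed $M$ this failure has probability at most $4e^{-\sigma d/96}<1$ over $E$. In particular, this $M$ has rank $m$.

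When the columns in $E$ have rank $m$, a uniform element of $G$ has uniform signs outside $E$, exactly as under $\Gamma$. The two laws of the $k$ pairs are therefore within total variation $4ke^{-\sigma d/96}<1/3$.

Finally, let $\rho d$ be the Hamming covering radius of $G$. Balls of this radius around $2^{d-m}$ points cover $\mathbb F_2^d$. Hence either $\rho\ge1/2$ or the binary entropy of $\rho$ is at least $m/d\ge\sigma/48$. In both cases $\rho\ge c\sigma/\log(e/\sigma)$. Take $u=\mathbf 1/\sqrt d$, and let $u'\in\Gamma u$ be farthest from $Gu$. The reduction applies with $\Delta=2\sqrt\rho$.

**Part (b).** Let $\Gamma=O(d)$, and let $G$ be the stabilizer of $e_1$. Under $\Gamma$, a clean pair consists of two independent uniform points.

Under $G$, again draw $z$ and $\tilde z'$ independently and uniformly. Let the clean endpoint $z'$ be the point of $Gz$ nearest to $\tilde z'$. By symmetry, $z'$ is uniform on $Gz$. The noise is at most the difference of latitudes, so
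$$\mathbb E\|\tilde z'-z'\|\le\mathbb E|\arcsin z_1|+\mathbb E|\arcsin\tilde z'_1|\le\pi/\sqrt d.$$
The observations have identical laws under the two groups. Apply the reduction with $u=e_1$, $u'=-e_1$ and $\Delta=2$.

**Part (c).** Identify $\mathbb R^d$ with $\mathbb C^m$, where $m=n^2$ and $d=2m$. Choose a polynomially bounded prime $q\ge\max\{n^2,2\pi nd^p\}$. Let $v\in\mathbb Z_q^m$ act by $U_v=\mathrm{diag}(e^{2\pi\mathrm i v_j/q})$, and put
$$\Gamma=\{U_v:v\in\mathbb Z_q^m\},\qquad G=\{U_{As}:s\in\mathbb Z_q^n\}.$$

Given vectors $v_1,\dots,v_k$, form the pairs $(z_i,U_{v_i}z_i)$ with uniform $z_i$. Uniform $v_i$ give clean Haar pairs for $\Gamma$. The vectors $v_i=As_i+e_i$ give Haar pairs for $G$ with noise at most $2\pi n/q\le d^{-p}$. For polynomial $k$, a hybrid argument over $i$ shows that these two cases are computationally indistinguishable under LWE.

Take $u=\mathbf 1/\sqrt m$ and $u'=U_vu$ for an independent uniform $v$. For fixed $g\in G$,
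$$\|gu-u'\|^2=2-\frac2m\sum_{j=1}^m\cos\theta_j,$$
where the cosines are independent and have mean zero. Hoeffding's inequality and a union bound give $\Pr[D_G(u,u')<1]\le q^ne^{-m/8}=o(1)$. By the reduction with $\Delta=1$, a polynomial-time learner achieving excess $1/4$ would distinguish the two cases with advantage $1/3-o(1)$, contradicting LWE. □

### C.7 Proof of Theorem 4

Both claims concern null sets, so we may take the $z_i$ uniform and the $g_i$ independent and Haar-random.

**Sufficiency.** For a group $H$, let $\bar H$ be the closed group of all $\gamma\in O(d)$ with $\gamma z\in Hz$ for every $z$. If $g\notin\bar H$, then by (F3) some $H$-invariant polynomial $f$ has $f\circ g-f\not\equiv0$ on $\mathbb S$. Hence $\{z\in\mathbb S:gz\in Hz\}$ has dimension at most $d-2$.

Condition on the $g_i$. Fix a group $H_0$ and a set $I$ of $\binom d2+1$ indices. Consider all $U\in O(d)$ and $(z_i)_{i\in I}$ such that
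$$g_i\notin U\bar H_0U^\top\quad\text{and}\quad g_iz_i\in UH_0U^\top z_i\qquad\text{for all }i\in I.$$
They form a semialgebraic set of dimension at most $\binom d2+|I|(d-2)<|I|(d-1)$. Its projection to $\mathbb S^I$ is therefore null.

By (F3), only countably many $H_0$ need to be considered. Almost surely, every $H$ that matches all the pairs thus has $g_i\in\bar H$ for all but at most $\binom d2$ indices, and so for at least two.

Almost surely, no two of the $g_i$ lie in a common proper closed subgroup of $G$. Indeed, since $G$ is connected, such a subgroup $K$ has $\dim K<\dim G$. The pairs of elements lying in a common conjugate of $K$ form a set of dimension at most $\dim G+\dim K<2\dim G$, and there are countably many conjugacy classes.

Hence $G\le\bar H$, and so $D_H\le D_G$, for every matching $H$. Equality is attained by $H=G$.

**Necessity.** Take $G=SO(V)\times SO(V^\perp)$ with $\dim V=\lfloor d/2\rfloor$. This group matches a pair exactly when $\|P_Vz\|=\|P_Vz'\|$, where $P_V$ is the orthogonal projector.

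The matching tuples $(V,z_1,z_1',\dots,z_k,z_k')$ with $0<\|P_Vz_i\|<1$ form a semialgebraic manifold of dimension $\lfloor d^2/4\rfloor+k(2d-3)$. For uniform $V$, the sampled tuple has a density on this manifold.

The tuples whose pairs match only finitely many subspaces form a subset of dimension at most $k(2d-2)$. When $k<\lfloor d^2/4\rfloor$, this dimension is strictly smaller, so the subset is null. Thus, for almost every $V$, infinitely many subspaces almost surely match the pairs. The orbits determine $\{V,V^\perp\}$, so infinitely many of these groups have different orbits. □
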